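# A SHORT PROOF OF TALAY'S ERROR ESTIMATE FOR THE INVARIANT LAW OF A DISCRETIZED ELLIPTIC DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a smooth, uniformly elliptic, dissipative diffusion on $\mathbb R^d$ whose diffusion matrix and coefficient derivatives are bounded. Talay's theorem states that the time averages of an ergodic discretization with step $h$ have bias $O(h)$ for the Milshtein scheme and $O(h^2)$ for second-order schemes, for smooth test functions with polynomially growing derivatives. We prove it by the maximum principle, using no rate of convergence to equilibrium and no derivative of the semigroup. The remainders defining the order of a scheme must be controlled for moments of every degree, either pointwise or in a weighted mean along a chain with bounded moments. Two examples show that the original definition needs such a clarification.

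**Résumé**

Pour une diffusion régulière, uniformément elliptique et dissipative, dont la matrice de diffusion et les dérivées des coefficients sont bornées, nous déduisons du principe du maximum le théorème de Talay sur le biais des schémas ergodiques d'ordre un et deux. Les fonctions test sont régulières, à dérivées à croissance polynomiale. L'ordre d'un schéma est défini par un contrôle des moments de tout degré ; deux exemples montrent qu'une telle précision est nécessaire.

## 1 Introduction

Let $(X_t)$ be the diffusion in $\mathbb R^d$ given by

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t ,$$

with generator $L$ and invariant law $\mu$. Let $(\overline X^h_p)$ be a discretization with step $h$. The main result of Talay [13, Theorem 3.3] bounds

$$\lim_{N\to\infty}\frac1N\sum_{p=1}^N f(\overline X^h_p)-\int f\,d\mu \tag{1}$$

by $O(h)$ for the Milshtein scheme and by $O(h^2)$ for second-order schemes. The schemes are assumed ergodic, and the diffusion smooth, elliptic and dissipative.

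Most of his proof goes into the exponential decay of all the derivatives of $Ef(X_t(x))$. That step uses geometric recurrence, the smooth positive density of $\mu$, differentiation of the flow, two inductions in weighted Sobolev spaces, and Sobolev embedding.

Mattingly, Stuart & Tretyakov [9] found a simpler method on the torus: solve the Poisson equation $L\varphi=f-\int f\,d\mu$, and sum the increments of $\varphi$ along the scheme. Their Remark 4.2 names the control of $\varphi$ as a principal obstacle in $\mathbb R^d$.

In $\mathbb R^d$, the solution $\varphi$ is usually constructed as a time integral of the semigroup, which again requires a rate of convergence to equilibrium. See Pardoux & Veretennikov [11], Gurvich [6], Ganguly & Sundar [4], Crisan et al. [3], and Xia, Xie & Zhang [14]. The shortest earlier route to Talay's theorem that we know combines [9] with a Harris theorem [7], a minorization of the transition kernel, and rescaled Schauder estimates.

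We show that no mixing estimate is needed. We solve $L\varphi=\theta f-c$ on large balls, treating both $\theta$ and $c$ as unknowns. The problem is then homogeneous, so its solutions can be normalized to be bounded, and a subsequence converges. The strong maximum principle shows that $\theta\ne0$ in the limit. One derivative estimate, proved below, gives both the compactness and the growth of all derivatives. From elliptic theory we quote only the solvability of the Dirichlet problem in a fixed ball and Hopf's maximum principle.

The individual tools are known.

- The reduction to the Poisson equation is that of [9]. A correction of the test function similar to ours appears in Shardlow [12].
- The derivative estimate uses Bernstein's method; see Bertoldi & Lorenzi [2] for unbounded coefficients.
- Lyapunov barriers and the strong maximum principle are standard in ergodic problems. The closest works that we know are Bardi & Cesaroni [1], who treat bounded data by vanishing discount and Krylov–Safonov estimates, and Mannucci, Marchi & Tchou [8].
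- Normalizing, and then excluding a nontrivial homogeneous limit, is the device behind the Fredholm alternative.

Our contribution is to arrange these tools into a short and complete proof of Talay's estimate.

Section 2 defines the schemes, and Section 3 states the hypotheses and results. Section 4 solves the Poisson equation, and Section 5 deduces the bound on (1).

## 2 Discretization Schemes

### 2.1 Notations and definitions

Throughout, $b$ and $\sigma$ are smooth with bounded derivatives, and $\sigma$ is bounded. We put

$$a=\sigma\sigma^*,\qquad L=b^i\partial_i+\tfrac12a^{ij}\partial_{ij},\qquad V_s(x)=(1+|x|^2)^s,\qquad \mu(f)=\int f\,d\mu .$$

A multi-index is a sequence $I=(i_1,\dots,i_k)$ of length $|I|=k$, with $\partial_I=\partial_{i_1}\cdots\partial_{i_k}$ and $y^I=y^{i_1}\cdots y^{i_k}$. The space $\mathcal C^\infty_p$ consists of the smooth functions whose derivatives of every order $k\geq0$ grow at most polynomially. It is stable under $L$. Constants $C$ may change from line to line and never depend on $h$ or $p$.

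If $P$ is a polynomial of degree $k\ge1$, the derivatives of $LP$ of positive order are $O((1+|x|)^{k-1})$. Hence

$$|LP|+|L^2P|\le C(1+|x|)^k. \tag{2}$$

A *scheme* is a family, indexed by small $h\in(0,1]$, of homogeneous Markov chains $(\overline X^h_p(x))$ with $\overline X^h_0(x)=x$. We write $Q_h$ for the transition operator and $\Delta=\overline X^h_1(x)-x$. The scheme is *ergodic* if it has an invariant law $\mu^h$ and the time averages of every $\mu^h$-integrable function $g$ converge a.s. to $\mu^h(g)$, from every starting point.

Fix $q\in\{1,2\}$ and define

$$T_h=\sum_{j=0}^q\frac{h^j}{j!}L^j,\qquad \xi^I_h(x)=E\Delta^I-(T_he)(x),\quad\text{where } e(y)=(y-x)^I .$$

The operator $T_h$ has order $2q$, so $\xi_h^I=E\Delta^I$ when $|I|>2q$. Expanding a polynomial $P$ around $x$ gives

$$(Q_h-T_h)P(x)=\sum_{|I|\ge1}\frac{\partial_IP(x)}{|I|!}\,\xi^I_h(x). \tag{3}$$

**Definition.** A scheme has *order $q$* if it satisfies at least one of the following two conditions.

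**(P)** *Pointwise form.* For every $I$ there is $C$ such that, for all $x$ and $h$,
$$|\xi^I_h(x)|\le Ch^{q+1}(1+|x|)^{|I|}.$$

**(M)** *Mean form.* For every $x$, $n$ and $I$ there are $C,h_0>0$ such that, for all $p$ and all $h\le h_0$,
$$E\,V_n(\overline X^h_p(x))\le C,\qquad E\big[(V_n|\xi^I_h|)(\overline X^h_p(x))\big]\le Ch^{q+1}.$$

### 2.2 Milshtein scheme

The increment of this scheme is $\Delta=\sqrt h\,Y+hY'$, where

$$Y=\sigma(x)U,\qquad Y'=b(x)+\sum_{j,k}\partial\sigma_j(x)\sigma_k(x)\Big(\tfrac12(U^kU^j-\delta_{kj})+Z^{kj}\Big).$$

Here $\sigma_j$ is the $j$-th column of $\sigma$, and $\partial\sigma_j$ is its Jacobian matrix. The $U^j$ are i.i.d., with first three moments $0,1,0$ and all moments finite. The antisymmetric matrix $Z$ is independent of $U$, and its entries above the diagonal are independent and uniform on $\{\pm\frac12\}$.

We have $EY=0$, $EY'=b$ and $EYY^*=a$. The products $Y^iY'^j$ and $Y^iY^jY^k$ are centred, being odd of degree at most three in $U$. Every other term of $E\Delta^I$ carries a factor $h^2$, and every $L^n$ norm of $Y$ and $Y'$ is $O(1+|x|)$. Thus (P) holds with $q=1$.

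Both laws proposed for $U^j$ in [13] have all moments finite, although only six are formally required there. All of them are needed. For $b(x)=-x$ and $\sigma=\sqrt2$, we have $\sqrt{2h}\,U_{p+1}=\overline X^h_{p+1}-(1-h)\overline X^h_p$. So the time averages of $x^{2n}$ diverge if $EU^{2n}=\infty$.

### 2.3 Second-order schemes

Let $q=2$. In [13], second-order schemes are defined by two conditions:

- (C2) bounds the moments over a finite horizon;
- (C3) writes out the expressions $(T_he)(x)$ and requires $E|\xi^I_h(\overline X^h_p)|\le Ch^3$ for $|I|\le6$.

The proof in [13, Section 7] uses these remainders with polynomial weights, together with moment bounds that are uniform in time. Condition (M) makes these requirements explicit. Condition (P) is a form that can be checked on a single step.

Suppose that $\Delta$ is a polynomial in $\sqrt h$ without constant term, whose coefficients have all their $L^n$ norms $O(1+|x|)$. This is so for the second-order scheme (9) of [13]. Then (C3), as written, already implies (P). Indeed, by (2), $\xi^I_h(x)$ is a polynomial in $\sqrt h$ with coefficients $O((1+|x|)^{|I|})$. Its terms of degree less than six vanish: by (C3) at $p=0$ if $|I|\le6$, and trivially otherwise.

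### 2.4 Two examples

For arbitrary Markov chains, (C2) and (C3) taken literally do not imply the theorem. This subsection shows why, and is not used later.

Take $d=1$, $b(x)=-x$ and $\sigma=\sqrt2$, so that $\mu=\mathcal N(0,1)$. We perturb the exact transition:

$$\overline X^h_1(x)=e^{-h}x+\sqrt{1-e^{-2h}}\,G+J,$$

where $G$ is standard Gaussian and $J$ is independent of $G$.

**Proposition 2.1** *For small $h$, both of the following schemes are ergodic and satisfy (C2) and (C3).*

1. *Let $\ell=\log(1/h)$. Let $J=\pm\ell$ with probability $h^3\ell^{-6}/2$ each, and $J=0$ otherwise. Then the bound in (P) holds for $|I|\le6$, but $\mu^h(x^8)-\mu(x^8)\sim h^2\ell^2/8$.*
2. *Let $J=\frac13\sqrt h\,x\,1_{\{|x|>1/h\}}G'$, with $G'$ standard Gaussian. Then (P) holds with the exponent $|I|+2$ in place of $|I|$, but $\mu^h(x^{20})=\infty$.*

**Proof.** The exact transition acts as $e^{hL}$ on the finite-dimensional space of polynomials of degree at most $k$, so it satisfies (P). The stated remainder bounds then follow from the binomial formula. In the second case we use $1_{\{|x|>1/h\}}\le h^2x^2$.

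Both chains have transition densities locally bounded below, and satisfy $Q_hx^n\le(1-h)x^n+Ch$ for $n=2,8$. They are therefore ergodic, by Foster's criterion and the law of large numbers for positive Harris chains [10, Chapters 11 and 17]. Their eighth moments are bounded uniformly in $p$ and $h$, which gives (C3). The inequality $Q_hV_s\le(1+C_sh)V_s$ gives (C2).

In the first case, the $k$-th cumulants of $\mu^h$ and $\mu$ differ by $\kappa_k(J)/(1-e^{-kh})$, where $\kappa_k(J)$ is the $k$-th cumulant of $J$. This difference is $O(h^2)$ for $k\le7$, and is equivalent to $h^2\ell^2/8$ for $k=8$.

In the second case, for even $n$ and $|x|>1/h$,
$$Q_hx^n=x^n\big(1+hn(n-19)/18+O(h^2)\big).$$
So $g=(x^{20}-h^{-20})^+$ satisfies $Q_hg\ge\lambda g$ for some $\lambda>1$. Since $\mu^h(g)>0$, invariance forces $\mu^h(g)=\infty$. $\square$

## 3 Main Results

### 3.1 Hypotheses

The hypotheses on the diffusion are those of [13].

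**(H1)** $b$ and $\sigma$ are smooth, their derivatives of every positive order are bounded, and $\sigma$ is bounded.

**(H2)** For some $\alpha>0$, we have $a(x)y\cdot y\ge\alpha|y|^2$ for all $x,y$.

**(H3)** For some $\beta>0$, we have $x\cdot b(x)\le-\beta|x|^2$ outside a compact set.

The following elementary facts contain all that we use about $\mu$.

**Proposition 3.1** *Assume (H1) and (H3).*

*(i) For every integer $s\ge1$ there is $C_s$ such that*
$$LV_s\le-\beta V_s+C_s. \tag{4}$$

*(ii) The law $\mu$ has finite moments of all orders, and $\mu(L\varphi)=0$ for all $\varphi\in\mathcal C^\infty_p$.*

**Proof.** (i) We have
$$LV_s=2sV_{s-1}\,x\cdot b+O(V_{s-1})\le-2s\beta V_s+CV_{s-1},$$
and $V_{s-1}=o(V_s)$ at infinity.

(ii) Itô's formula and (4) give $EV_s(X_t(x))\le e^{-\beta t}V_s(x)+C_s/\beta$. By invariance,
$$\mu(V_s\wedge M)\le\mu\big((e^{-\beta t}V_s+C_s/\beta)\wedge M\big).$$
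Letting $t\to\infty$ and then $M\to\infty$ gives $\mu(V_s)\le C_s/\beta$. Finally, if $X_0$ has law $\mu$, Itô's formula gives $0=E\varphi(X_1)-E\varphi(X_0)=\mu(L\varphi)$. $\square$

### 3.2 Statement of the Theorems

**Theorem 3.2 (Talay)** *Assume (H1), (H2), (H3), and let $f\in\mathcal C^\infty_p$. Consider an ergodic scheme of order $q\in\{1,2\}$, in the sense of (P) or of (M). Then, for every $x$, as $h\to0$,*

$$\lim_{N\to\infty}\frac1N\sum_{p=1}^Nf(\overline X^h_p(x))=\mu(f)+O(h^q)\qquad a.s.$$

*In particular, the error is $O(h)$ for the Milshtein scheme of Section 2.2 when it is ergodic, and $O(h^2)$ for every ergodic scheme of order two.*

We deduce this from the following result.

**Theorem 3.3** *Assume (H1), (H2), (H3). For every $f\in\mathcal C^\infty_p$ there is $\varphi\in\mathcal C^\infty_p$ such that $L\varphi=f-\mu(f)$.*

## 4 Proof of Theorem 3.3

**Preliminaries**

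Let $B_R$ be the closed ball of centre $0$ and radius $R$, and put

$$\|\varphi\|_{k,R}=\max_{|I|\le k}\max_{B_R}|\partial_I\varphi|,\qquad |D^j\varphi|^2=\sum_{|I|=j}(\partial_I\varphi)^2 .$$

We quote two classical facts about an elliptic operator $L$ with smooth coefficients and no zero-order term.

**(F1)** For $g\in\mathcal C^\infty(\mathbb R^d)$ and $R>0$, there is a function $u$, continuous on $B_R$ and smooth inside, with $Lu=g$ inside and $u=0$ on the boundary [5, Theorems 6.14 and 6.17].

**(F2)** Let $u$ be $\mathcal C^2$ with $Lu\ge0$ in a bounded open set, and continuous on its closure. Then $u$ attains its maximum on the boundary. If the set is connected and the maximum is also attained inside, then $u$ is constant [5, Theorems 3.1 and 3.5].

### 4.1 A Lemma on derivatives

**Lemma 4.1** *Assume (H1) and (H2). For every $k\ge1$ there is $C$ such that, for all $R\ge1$ and all $\varphi$ smooth near $B_{2R}$,*

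$$\|\varphi\|_{k,R}\le C\big(\|\varphi\|_{0,2R}+\|L\varphi\|_{k,2R}\big).$$

**Proof.** By homogeneity, assume that the sum in parentheses is at most $1$. We work on $B_{2R}$, with

$$\eta=1-\frac{|x|^2}{4R^2},\qquad w_j=\eta^{2j}|D^j\varphi|^2\quad(j\geq0),\qquad z_j=\eta^{j-1}|D^j\varphi|\quad(j\ge1).$$

Here $0\le\eta\le1$. Since $b$ grows at most linearly and $a$ is bounded, $\nabla\eta$ and $L\eta$ are bounded independently of $R$. We claim that

$$Lw_j\ge\frac\alpha4z_{j+1}^2-C_0(1+z_1^2+\dots+z_j^2),\qquad 0\le j\le k, \tag{5}$$

with $C_0$ independent of $R$ and $\varphi$.

By (H2), every smooth $v$ satisfies

$$L(v^2)\ge\alpha|\nabla v|^2+2vLv. \tag{6}$$

Taking $v=\varphi$ proves (5) for $j=0$.

For $|I|=j\ge1$, take $v=\eta^j\partial_I\varphi$, so that

$$Lv=\eta^jL\partial_I\varphi+a\nabla(\eta^j)\cdot\nabla\partial_I\varphi+L(\eta^j)\,\partial_I\varphi .$$

By Leibniz's rule and (H1), $L\partial_I\varphi-\partial_IL\varphi$ is a combination, with bounded coefficients, of derivatives of $\varphi$ of orders $1$ to $j+1$. Also $|\nabla(\eta^j)|+\eta|L(\eta^j)|\le C\eta^{j-1}$. Therefore

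$$|v|\le\eta z_j,\qquad \eta|Lv|\le C(1+z_1+\dots+z_{j+1}),\qquad |\nabla v|^2\ge\tfrac12\eta^{2j}|\nabla\partial_I\varphi|^2-Cz_j^2 .$$

Summing (6) over $|I|=j$ gives
$$Lw_j\ge\frac\alpha2z_{j+1}^2-Cz_j(1+z_1+\dots+z_{j+1}),$$
and Young's inequality yields (5).

Now set $w=\sum_{j=0}^k\varepsilon^jw_j$, with $\varepsilon=\min\{1,\alpha/(8kC_0)\}$. By (5),

$$Lw\ge\sum_{i=1}^k\Big(\frac\alpha4\varepsilon^{i-1}-kC_0\varepsilon^i\Big)z_i^2-C\ge\frac\alpha8\sum_{i=1}^k\varepsilon^{i-1}z_i^2-C\ge\frac\alpha8(w-1)-C .$$

Consider a maximum point of $w$ on $B_{2R}$. If it is interior, then $Lw\le0$ there, so $w\le C$. If it is on the boundary, then $w=\varphi^2\le1$ there. Thus $w\le C$ on $B_{2R}$. Since $\eta\ge3/4$ on $B_R$, the lemma follows. $\square$

### 4.2 End of the proof of Theorem 3.3

By (4), we can choose $V=V_s$ and $\rho\ge1$ such that

$$LV\le-(1+|f|)\qquad\text{for }|x|\ge\rho .$$

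**First step: normalized solutions on balls.** For each integer $n>\rho$, use (F1) to solve $Lu_n=f$ and $Lv_n=1$ in $B_n$, with zero boundary values. Choose $(\theta_n,c_n)\ne(0,0)$ so that $\varphi_n=\theta_nu_n-c_nv_n$ vanishes at the origin. Rescale this pair so that

$$|\theta_n|+|c_n|+m_n=1,\qquad\text{where } m_n=\|\varphi_n\|_{0,\rho}.$$

Then $|L\varphi_n|\le(1-m_n)(1+|f|)$. So the two functions $u=\pm\varphi_n-(1-m_n)V$ satisfy $Lu\ge0$ in $\{\rho<|x|<n\}$, and $u\le m_n$ on the boundary of that set. By (F2) and the definition of $m_n$,

$$|\varphi_n|\le m_n+(1-m_n)V\le V\qquad\text{on }B_n .$$

**Second step: passage to the limit.** By Lemma 4.1, for each $k$ and $R$ the norms $\|\varphi_n\|_{k,R}$ are bounded over $n>2R$. By Ascoli's theorem, along a subsequence $(\theta_n,c_n,m_n)$ converges to some $(\theta,c,m)$, and $\varphi_n$ converges locally uniformly, with all its derivatives, to a smooth function $\varphi$. The limits satisfy

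$$L\varphi=\theta f-c,\qquad \varphi(0)=0,\qquad \|\varphi\|_{0,\rho}=m=1-|\theta|-|c|,\qquad |\varphi|\le m+(1-m)V .$$

Lemma 4.1 with $R=1+|x|$ shows that $\varphi\in\mathcal C^\infty_p$. Proposition 3.1(ii) then gives $c=\theta\mu(f)$.

**Third step: $\theta\neq0$.** If $\theta=0$, then $c=0$ and $m=1$. Hence $L\varphi=0$ and $|\varphi|\le1$ everywhere, with $|\varphi|=1$ at some point of $B_\rho$. By (F2), $\varphi$ is identically $1$ or identically $-1$ on $B_{\rho+1}$. This contradicts $\varphi(0)=0$.

Thus $\varphi/\theta$ is the required solution. $\square$

## 5 Proof of Theorem 3.2

We fix the starting point $x$ and write $\overline X_p=\overline X^h_p(x)$.

### 5.1 Moments of the scheme

**Proposition 5.1** *Under (H1) and (H3), condition (P) implies condition (M).*

**Proof.** The function $V_s$ is a polynomial of degree $2s$. By (3), (P) and (2),
$$Q_hV_s=V_s+hLV_s+O(h^2V_s).$$
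So (4) gives, for $h$ small enough depending on $s$,

$$Q_hV_s\le(1-\beta h/2)V_s+C_sh . \tag{7}$$

Iterating, we obtain $EV_s(\overline X_p)\le V_s(x)+2C_s/\beta$. This is the first bound in (M). The second follows from it and (P). $\square$

### 5.2 End of the proof of Theorem 3.2

We may now assume (M).

**First step: the error over one step.** Let $g\in\mathcal C^\infty_p$, and let $P$ be its Taylor polynomial of degree $2q+1$ at a point $y$. Then $T_hP(y)=T_hg(y)$. For some $C$ and some integer $n$ independent of $y$, the coefficients $\partial_IP(y)$ are bounded by $CV_n(y)$, and

$$|(g-P)(y+\delta)|\le CV_n(y)\,|\delta|^{2q+2}(1+|\delta|^2)^n .$$

The right side is a polynomial in $\delta$ whose monomials $\delta^I$ all have $|I|>2q$. For such $I$, the increment from $y$ satisfies $E\Delta^I=\xi^I_h(y)$. Combining this bound for $g-P$ with (3) for $P$, we get

$$|(Q_h-T_h)g(y)|\le CV_n(y)\sum_{1\le|I|\le2q+2+2n}|\xi^I_h(y)| . \tag{8}$$

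By (M), it follows that

$$Eg(\overline X_{p+1})=E\,T_hg(\overline X_p)+O(h^{q+1}),\qquad\text{uniformly in }p. \tag{9}$$

**Second step: summation.** Take $\varphi$ from Theorem 3.3. Set $\psi=\varphi$ if $q=1$, and $\psi=\varphi-\frac h2L\varphi$ if $q=2$. Then

$$T_h\psi-\psi=hL\varphi\quad(q=1),\qquad T_h\psi-\psi=hL\varphi-\tfrac14h^3L^3\varphi\quad(q=2).$$

Apply (9) to $\varphi$ and $L\varphi$, and use the moment bounds. Uniformly in $p$,

$$E\psi(\overline X_{p+1})-E\psi(\overline X_p)=h\big(Ef(\overline X_p)-\mu(f)\big)+O(h^{q+1}).$$

Sum over $1\le p\le N$ and divide by $Nh$. Since $E\psi(\overline X_p)$ is bounded, the averages $F_N=\frac1N\sum_{p=1}^Nf(\overline X_p)$ satisfy

$$\limsup_{N\to\infty}|EF_N-\mu(f)|\le Ch^q .$$

By ergodicity, $\mu^h(|f|\wedge M)\le\sup_pE|f(\overline X_p)|$ for every $M$. So $f$ is $\mu^h$-integrable, and $F_N\to\mu^h(f)$ a.s. The $F_N$ are bounded in $L^2$ by (M), so $EF_N\to\mu^h(f)$ as well. Hence $|\mu^h(f)-\mu(f)|\le Ch^q$. $\square$

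**Remark.** Under (P), ergodicity serves only to make the limit exist, as on the torus [9, Theorem 5.3]. Indeed, let $|g|\le CV_s$ and let $h$ be small. The strong law for $L^2$-bounded martingale differences, together with $g(\overline X_N)/N\to0$ a.s., gives
$$\frac1N\sum_{p=1}^N(Q_hg-g)(\overline X_p)\to0\qquad a.s.$$
With $g=V_s$, inequality (7) bounds the upper limit of the time averages of $V_s$ by $2C_s/\beta$. By (8) and (P), we have $|Q_h\psi-\psi-h(f-\mu(f))|\le Ch^{q+1}V_s$ for some $s$. Taking $g=\psi$ therefore gives $\limsup_N|F_N-\mu(f)|\le Ch^q$ a.s., whether or not the scheme is ergodic.

## 6 Conclusion

Under (H1)–(H3), Talay's estimate for schemes satisfying (P) or (M) follows from a Lyapunov inequality, one Bernstein estimate, the maximum principle and a telescoping sum.

The compactness argument gives no explicit lower bound on $|\theta|$, and therefore no explicit error constant. The exponential decay of derivatives [13, Theorem 3.4] is neither used nor reproved here.
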